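# COUPLED LINEAR VARIATIONAL INEQUALITIES BY DIRECT MINIMIZATION, WITH APPLICATIONS TO LINEAR QUADRATIC GAMES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short proof of Lemaire's existence theorem for two coupled linear variational inequalities on non-empty closed convex subsets of Hilbert spaces. The diagonal forms and the coupling are non-negative, and for each unknown either the diagonal form is coercive or the convex set is bounded. Although no symmetry is assumed, a solution is obtained in all cases by minimizing one explicit convex functional. We then recover the applications to saddle-points and to convex-concave elliptic and parabolic games, and treat the feed-back problem for the unconstrained parabolic game.

## Introduction.

Given a real function $J$ on a product $K_1\times K_2$, we let the first player minimize and the second maximize.

**DEFINITION.** A pair $(u_1,u_2)\in K_1\times K_2$ is called a *saddle-point* of $J$ when

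$$J(u_1,v_2)\le J(u_1,u_2)\le J(v_1,u_2)\qquad\forall (v_1,v_2)\in K_1\times K_2 .$$

LEMAIRE [12] bases his study of linear quadratic games on an existence theorem for two coupled variational inequalities, whose forms need be neither symmetric nor coercive [12, Th. 2.3]. We take this as the main theorem of [12], and prove it in § 1 under its original assumptions.

The proofs known to us follow three routes.

- LIONS–STAMPACCHIA [14] solve a coercive problem by a contraction argument, then regularize, estimate and pass to the limit. This is the route of [12], which quotes two of its three cases from LIONS [13].
- GRANAS–LASSONDE [10] and BEN-EL-MECHAIEKH [3] prove by induction an intersection theorem for finitely many convex sets, and pass to infinitely many by compactness.
- MONTIEL LÓPEZ [15] and GHOUSSOUB [9] derive results of this type from a minimax theorem and from convex duality, respectively.

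Our proof needs no fixed point, approximating problem, induction, minimax theorem or duality theorem. We divide the defect of the inequality by $1+\|v\|^2$, take the supremum over the test points $v$, and minimize. Completing a square shows that the minimum is zero. The only result quoted is the one already needed for symmetric forms: a coercive lower semicontinuous convex function attains its minimum.

The closest earlier work concerns the gap function of AUSLENDER [2] and its regularizations by AUCHMUTY [1] and FUKUSHIMA [8]. Moving towards the worst test point is Fukushima's descent step. The idea of proving existence by decreasing a measure of the defect goes back to BROWN–VON NEUMANN [5] and NIKAIDÔ [16], and the passage from a quotient to a difference is that of DINKELBACH [6]. We have not found in the literature the quotient (1.5) or the existence proof it gives.

The proof of the main theorem is complete at the end of n° 1.2. We then deduce the results of [12] on saddle-points (§ 2) and on the existence and characterization of optimal controls (§ 3). In § 4 we obtain the feed-back law and Riccati equation of [12, Th. 10.1] without its sign and compactness assumptions; our uniqueness statement there requires the equation for more test functions (Remark 4.1).

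## § 1. Coupled linear variational inequalities.

### 1.1. Statement of the theorem.

For $i=1,2$, let $K_i$ be a non-empty closed convex subset of a real Hilbert space $U_i$, and let $L_i\in U_i'$. Let $\pi_i$, $b$, $c$ be continuous bilinear forms on $U_i\times U_i$, $U_2\times U_1$, $U_1\times U_2$ such that, for all $v_i\in U_i$,

$$\pi_i(v_i,v_i)\ge\beta_i\|v_i\|^2\ \text{ with }\beta_i\ge0,\qquad b(v_2,v_1)+c(v_1,v_2)\ge0. \tag{1.1}$$

We write $X$ for the set of $u=(u_1,u_2)\in K=K_1\times K_2$ satisfying

$$\begin{aligned}\pi_1(u_1,v_1-u_1)+b(u_2,v_1-u_1)&\ge L_1(v_1-u_1)&&\forall v_1\in K_1,\\ c(u_1,v_2-u_2)+\pi_2(u_2,v_2-u_2)&\ge L_2(v_2-u_2)&&\forall v_2\in K_2.\end{aligned} \tag{1.2}$$

**THEOREM 1.1.** *Assume (1.1) and that, for each $i$, either $\beta_i>0$ or $K_i$ is bounded. Then $X$ is non-empty, closed and convex. If $\beta_i>0$, all elements of $X$ have the same $i$-th component.*

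The assumption is exactly the union of cases (i), (ii), (iii) of [12, Th. 2.3].

We shall use the following standard consequence of weak compactness [7, Ch. II, Prop. 1.2].

**(M)** *Let $g$ be a real convex lower semicontinuous (l.s.c.) function on a non-empty closed convex subset $K$ of a Hilbert space. If $K$ is bounded, or if $g(v)\to+\infty$ as $\|v\|\to\infty$ in $K$, then $g$ attains its minimum.*

### 1.2. Proof of the theorem.

On the Hilbert space $U_1\times U_2$ put $L(v)=L_1(v_1)+L_2(v_2)$ and

$$\pi(u,v)=\pi_1(u_1,v_1)+b(u_2,v_1)+c(u_1,v_2)+\pi_2(u_2,v_2),$$

$$F(u,v)=\pi(u,u-v)-L(u-v).$$

Then (1.2) says that $F(u,v)\le0$ for all $v\in K$: add the two inequalities, or conversely take $v_2=u_2$ and then $v_1=u_1$. By (1.1),

$$\pi(u,u)\ge\beta_1\|u_1\|^2+\beta_2\|u_2\|^2\ge 0, \tag{1.3}$$

so $F$ is convex and continuous in $u$. It is affine and continuous in $v$, and

$$F(u,v)\le k(u)\|v-u\|,\qquad k(u)=\|\pi\|\,\|u\|+\|L\|. \tag{1.4}$$

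Define on $K$

$$\Phi(u)=\sup_{v\in K}\frac{F(u,v)}{1+\|v\|^2}. \tag{1.5}$$

This function is finite by (1.4), and non-negative because $F(u,u)=0$. As a supremum of convex continuous functions, it is convex and l.s.c. Hence $X=\{u\in K:\Phi(u)\le0\}$ is closed and convex.

*The minimum of $\Phi$ is attained.* Fix $v^0\in K$. By (1.3) there is a constant $\kappa$ such that

$$(1+\|v^0\|^2)\,\Phi(u)\ge F(u,v^0)\ge\sum_{i=1}^2\big(\beta_i\|u_i\|^2-\kappa\|u_i\|\big)-\kappa .$$

Since $\beta_i>0$ whenever $K_i$ is unbounded, (M) applies. Let $u$ be a minimizer and $m=\Phi(u)$.

*The minimum is zero.* Suppose $m>0$. The quadratic function

$$q(v)=m(1+\|v\|^2)-F(u,v)$$

is non-negative on $K$, and by (M) it has a minimizer $w\in K$. For $v\in K$ we have $q'(w)(v-w)\ge0$, so

$$q(v)=q(w)+q'(w)(v-w)+m\|v-w\|^2\ge m\|v-w\|^2. \tag{1.6}$$

Let $k=k(w)$, $t>0$ and $u^t=(u+tw)/(1+t)\in K$. Convexity, (1.6) and (1.4) give, for all $v\in K$,

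$$\begin{aligned}(1+t)F(u^t,v)&\le F(u,v)+tF(w,v)\\&\le m(1+\|v\|^2)-m\|v-w\|^2+tk\|v-w\|\\&\le m(1+\|v\|^2)+\frac{t^2k^2}{4m}.\end{aligned}$$

Divide by $1+\|v\|^2\ge1$ and take the supremum over $v$. Since $m$ is the minimum of $\Phi$,

$$(1+t)m\le(1+t)\Phi(u^t)\le m+\frac{t^2k^2}{4m}.$$

Thus $4m^2\le tk^2$ for every $t>0$, which is absurd. Hence $m=0$ and $u\in X$.

*Uniqueness.* If $u,u'\in X$, then $\pi(u-u',u-u')=F(u,u')+F(u',u)\le0$. By (1.3), $u_i=u_i'$ whenever $\beta_i>0$. ∎

**REMARK 1.1.** It matters that we divide by the quadratic weight. Subtracting $\frac12\|v-u\|^2$ from $F$, as in [8], also gives an estimate like (1.6), but can destroy convexity in $u$. For $K=[0,2]$ and $F(u,v)=u-v$, the resulting gap function equals $\frac12$ throughout $[1,2]$, whereas the solution is $0$. Division changes neither the sign of $F$ nor its convexity in $u$, so there is no regularization to remove afterwards.

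**REMARK 1.2.** It is also asserted in [12, Th. 2.1] that $X$ is a product $X_1\times X_2$. This holds for saddle-points (§ 2), but can fail for non-symmetric $\pi_i$. On $\mathbb R^2\times\mathbb R$ take the unit balls for $K_i$, $L=0$, and $\pi(u,v)=\det(e,u,v)$ with $e=(1,0,1)$. Then (1.1) holds with $\beta_i=0$. The points $0$ and $e$ are solutions, but $(1,0,0)$ is not, as $v=(0,-1,0)$ shows.

## § 2. Saddle-points.

### 2.1. Quadratic functionals.

Keep $U_i,K_i,L_i,b$ as above. Let $a_i$ be continuous symmetric bilinear forms with $a_i(v_i,v_i)\ge\beta_i\|v_i\|^2$, $\beta_i\ge0$, and let

$$J(v_1,v_2)=a_1(v_1,v_1)-a_2(v_2,v_2)+2\{b(v_2,v_1)-L_1(v_1)+L_2(v_2)\}. \tag{2.1}$$

**THEOREM 2.1.** *The saddle-points of (2.1) are the solutions of (1.2) with $\pi_i=a_i$ and $c(v_1,v_2)=-b(v_2,v_1)$. If, for each $i$, either $\beta_i>0$ or $K_i$ is bounded, they form a product $X_1\times X_2$ of non-empty closed convex sets, and $X_i$ is a point when $\beta_i>0$.*

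*Proof.* The inequalities (1.2) are the necessary and sufficient first order conditions for $u_1$ and $u_2$ to minimize the convex functions $J(\cdot,u_2)$ and $-J(u_1,\cdot)$. Theorem 1.1 gives everything else except the product structure. For two saddle-points $u,u'$,

$$J(u_1,u_2)\le J(u_1',u_2)\le J(u_1',u_2')\le J(u_1,u_2')\le J(u_1,u_2).$$

These numbers are therefore equal, and $(u_1,u_2')$ is a saddle-point too. ∎

### 2.2. Convex-concave functionals.

Theorem 1.1 also yields the result of BENSOUSSAN [4] quoted as [12, Th. 4.1], through the classical reduction to a symmetric matrix game.

**THEOREM 2.2.** *Let $K_1,K_2$ be non-empty closed convex subsets of reflexive Banach spaces. Let $J:K=K_1\times K_2\to\mathbb R$ be convex and l.s.c. in $v_1$, concave and upper semicontinuous in $v_2$. If $K$ is unbounded, assume that for some $v^0\in K$*

$$J(v_1,v_2^0)-J(v_1^0,v_2)\to+\infty\quad\text{as }\|v_1\|+\|v_2\|\to\infty\text{ in }K.$$

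*Then $J$ has a saddle-point.*

*Proof.* The function $G(u,v)=J(u_1,v_2)-J(v_1,u_2)$ is antisymmetric, and is convex and l.s.c. in $u$. The saddle-points are the points common to the sets $\{u\in K:G(u,v)\le0\}$, $v\in K$. These sets are weakly closed, and the one with $v=v^0$ is bounded, hence weakly compact. So it is enough to consider finitely many points $v^1,\dots,v^n$.

Apply Theorem 1.1 with $U_2=\{0\}$, $L=0$, $K_1$ the unit simplex of $\mathbb R^n$, and the antisymmetric form $\pi_1(\theta,\mu)=-\sum_{i,j}\theta_i\mu_jG(v^i,v^j)$. A solution $\theta$ satisfies $\sum_i\theta_iG(v^i,v^j)\le0$ for every $j$. By convexity, $u=\sum_i\theta_iv^i$ satisfies $G(u,v^j)\le0$ for every $j$. ∎

## § 3. Systems with two antagonistic controls.

### 3.1. Existence, uniqueness and characterization.

We return to the Hilbert setting of § 1, and identify control and observation spaces with their duals. Let $Z$ be a Hilbert space, $E_i\in\mathcal L(U_i,Z)$, $\xi\in Z$ and $z(v)=E_1v_1+E_2v_2+\xi$. For symmetric $N_i\in\mathcal L(U_i)$ with $N_i\ge\nu_iI$, consider

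$$J(v)=\|z(v)\|^2+(N_1v_1,v_1)-(N_2v_2,v_2).$$

**THEOREM 3.1.** *Let $\sigma\ge\|E_2\|$, $\nu_1\ge0$ and $\nu_2\ge\sigma^2$. Assume $K_1$ bounded if $\nu_1=0$, and $K_2$ bounded if $\nu_2=\sigma^2$. Then the saddle-points form a product $X_1\times X_2$ of non-empty closed convex sets. The set $X_1$ is a point if $\nu_1>0$, and $X_2$ is a point if $\nu_2>\sigma^2$. A pair $u\in K$ is a saddle-point if and only if, for all $v\in K$,*

$$(E_1^*z(u)+N_1u_1,v_1-u_1)\ge0,\qquad(E_2^*z(u)-N_2u_2,v_2-u_2)\le0. \tag{3.1}$$

*Proof.* Up to a constant, $J$ has the form (2.1), with $a_1,a_2$ given by $N_1+E_1^*E_1$ and $N_2-E_2^*E_2$. Apply Theorem 2.1 with $\beta_1=\nu_1$, $\beta_2=\nu_2-\sigma^2$. The first order conditions are (3.1). ∎

### 3.2. Elliptic systems.

Let $V$ be a Hilbert space, and let $A\in\mathcal L(V,V')$ satisfy $(A\varphi,\varphi)\ge\alpha\|\varphi\|^2$ with $\alpha>0$. Theorem 1.1 with $K_1=V$, $U_2=\{0\}$ shows that $A$ is invertible, and $\|A^{-1}\|\le1/\alpha$. Given $B_i\in\mathcal L(U_i,V')$, $C\in\mathcal L(V,Z)$, $f\in V'$ and $z_d\in Z$, put

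$$Ay=f+B_1v_1+B_2v_2,\qquad z(v)=Cy-z_d .$$

Here $E_i=CA^{-1}B_i$, so we may take $\sigma=\|C\|\,\|B_2\|/\alpha$. In (3.1) we have $E_i^*z(u)=B_i^*p$, where $A^*p=C^*z(u)$. This gives [12, Th. 5.1 and 5.2].

### 3.3. Parabolic systems.

Let $V\subset H\subset V'$ be separable Hilbert spaces with dense continuous injections. The norms of $V$ and $H$ are $\|\cdot\|$ and $|\cdot|$. Let $A(t)\in\mathcal L(V,V')$ be bounded and weakly measurable on $]0,T[$, with

$$(A(t)\varphi,\varphi)+\lambda|\varphi|^2\ge\alpha\|\varphi\|^2,\qquad\alpha>0,\ \lambda\ge0.$$

Put $W(s,T)=\{y\in L^2(s,T;V):y'\in L^2(s,T;V')\}$. We use two facts of the linear theory [13, Ch. 3].

**(L1)** *For $g\in L^2(s,T;V')$ and $h\in H$, the problem $y'+Ay=g$, $y(s)=h$ has a unique solution in $W(s,T)$, depending continuously on $(g,h)$. The same holds for $-p'+A^*p=g$, $p(T)=h$.*

**(L2)** *$W(s,T)$ embeds continuously in $C([s,T];H)$. For $y,p\in W(s,T)$, the function $(y,p)$ is absolutely continuous, with derivative $(y',p)+(y,p')$.*

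Given $B_i\in\mathcal L(U_i,L^2(0,T;V'))$, $f\in L^2(0,T;V')$ and $y_0\in H$, the state solves

$$y'+Ay=f+B_1v_1+B_2v_2,\qquad y(0)=y_0.$$

Let $\mathcal H$ be a Hilbert space, $C\in\mathcal L(L^2(0,T;V),\mathcal H)$, $D\in\mathcal L(H)$, $\beta,\gamma\ge0$ and $(z_1,z_2)\in Z=\mathcal H\times H$. Put

$$\mathcal Cy=(\sqrt\beta\,Cy,\sqrt\gamma\,Dy(T)),\qquad z(v)=\mathcal Cy-(\sqrt\beta\,z_1,\sqrt\gamma\,z_2).$$

If $y'+Ay=g$ and $y(0)=0$, then $(e^{-2\lambda t}|y|^2)'\le e^{-2\lambda t}(\alpha^{-1}\|g\|_{V'}^2-\alpha\|y\|^2)$. Hence

$$|y(T)|^2+\alpha\int_0^T\|y\|^2dt\le\frac{e^{2\lambda T}}\alpha\int_0^T\|g\|_{V'}^2dt,$$

and we may take

$$\sigma^2=e^{2\lambda T}\|B_2\|^2\Big(\frac\beta{\alpha^2}\|C\|^2+\frac\gamma\alpha\|D\|^2\Big). \tag{3.2}$$

For $\zeta=(\zeta_1,\zeta_2)\in Z$, let $t\mapsto Q(t)\zeta$ be the solution of

$$-p'+A^*p=\sqrt\beta\,C^*\zeta_1,\qquad p(T)=\sqrt\gamma\,D^*\zeta_2.$$

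By (L2), every $y\in W(0,T)$ satisfies

$$(\mathcal Cy,\zeta)=(y(0),Q(0)\zeta)+\int_0^T(y'+Ay,Q\zeta)\,dt. \tag{3.3}$$

Thus $E_i^*\zeta=B_i^*Q\zeta$. In (3.1) we therefore have $E_i^*z(u)=B_i^*p$, where $p=Qz(u)$ is the adjoint state. This gives [12, Th. 8.1 and 8.2], with the same constant (3.2).

## § 4. Feed-back and the Riccati equation.

### 4.1. Assumptions.

In n° 3.3 take $K_i=U_i=L^2(0,T;Y_i)$ and $\mathcal H=L^2(0,T;Y)$, where $Y_i,Y$ are separable Hilbert spaces. Let $B_i,C,N_i$ act pointwise in time, through bounded measurable families

$$B_i(t)\in\mathcal L(Y_i,H),\qquad C(t)\in\mathcal L(H,Y),\qquad N_i(t)=N_i(t)^*\ge\nu_iI.$$

Measurability is meant in the weak sense; by separability it is preserved under products. Assume $f\in L^2(0,T;H)$, $\nu_1>0$ and $\nu_2>\sigma^2$. Put

$$D_1=B_1N_1^{-1}B_1^*-B_2N_2^{-1}B_2^*,\qquad D_2=\beta C^*C.$$

By § 3, the unique saddle-point is $u_1=-N_1^{-1}B_1^*p$, $u_2=N_2^{-1}B_2^*p$, where

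$$\begin{aligned}y'+Ay+D_1p&=f,&y(0)&=y_0,\\-p'+A^*p&=D_2y-\beta C^*z_1,&\quad p(T)&=\gamma D^*(Dy(T)-z_2).\end{aligned} \tag{4.1}$$

Define symmetric operators $S(s)$ on $Z$ by

$$(S(s)\zeta,\eta)=(\zeta,\eta)+\int_s^T(D_1Q\zeta,Q\eta)\,dt.$$

Since $\|B_2^*Q\zeta\|=\|E_2^*\zeta\|\le\sigma\|\zeta\|$, we have $S(s)\ge(1-\sigma^2/\nu_2)I$. We can therefore set

$$P(s)=Q(s)S(s)^{-1}Q(s)^*\in\mathcal L(H). \tag{4.2}$$

The family $Q$ is bounded and strongly continuous, and $S^{-1}$ is norm continuous. So $P$ is bounded, measurable, symmetric and non-negative, and $P(T)=\gamma D^*D$.

Explicit formulas of this kind are familiar in control and min-max problems (see LASIECKA–TRIGGIANI [11]). The use of the problem on $[s,T]$ below is due to LIONS [13].

### 4.2. Uncoupling.

Let $\mathcal D=\{\varphi\in W(0,T):\varphi'+A\varphi\in L^2(0,T;H)\}$.

**THEOREM 4.1.** *Under the assumptions of n° 4.1, for every $\varphi\in\mathcal D$ we have $P\varphi\in W(0,T)$ and*

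$$-(P\varphi)'+A^*P\varphi+P(\varphi'+A\varphi)+PD_1P\varphi=D_2\varphi,\qquad(P\varphi)(T)=\gamma D^*D\varphi(T). \tag{4.3}$$

*Up to a null set, $P$ is the only bounded measurable family in $\mathcal L(H)$ with this property. Moreover $p=Py+r$ in (4.1), where $r$ is the unique solution in $W(0,T)$ of*

$$-r'+A^*r+PD_1r=Pf-\beta C^*z_1,\qquad r(T)=-\gamma D^*z_2. \tag{4.4}$$

*Proof.* Adding a bounded measurable family in $\mathcal L(H)$ to $A$ only changes $\lambda$, so (L1) applies to each single linear equation below.

*1) The homogeneous system.* For $s<T$ and $h\in H$, consider on $[s,T]$

$$\hat y'+A\hat y+D_1\hat p=0,\quad\hat y(s)=h;\qquad-\hat p'+A^*\hat p=D_2\hat y,\quad\hat p(T)=\gamma D^*D\hat y(T). \tag{4.5}$$

Define $\mathcal C_s\hat y$ like $\mathcal C\hat y$, extending $C\hat y$ by zero to $]0,s[$. The second half of (4.5) says that $\hat p=Q\zeta$ with $\zeta=\mathcal C_s\hat y$.

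For arbitrary $\zeta\in Z$, solve the first half with $\hat p=Q\zeta$. Formula (3.3), written on $[s,T]$, gives

$$\mathcal C_s\hat y=Q(s)^*h-(S(s)-I)\zeta.$$

So $\zeta=\mathcal C_s\hat y$ exactly when $S(s)\zeta=Q(s)^*h$. Hence (4.5) has a unique solution, and $\hat p(s)=P(s)h$. Restricting this solution to $[t,T]$ shows that $\hat p(t)=P(t)\hat y(t)$ for all $t\ge s$.

*2) The Riccati equation.* Let $\varphi\in\mathcal D$ and $g=\varphi'+A\varphi$. Let $\psi\in W(0,T)$ solve

$$-\psi'+A^*\psi+PD_1\psi=D_2\varphi-Pg,\qquad\psi(T)=\gamma D^*D\varphi(T).$$

Using (L2), the symmetry of $P,D_1,D_2$, and $\hat p=P\hat y$, we find

$$\frac d{dt}(\psi,\hat y)=(g,\hat p)-(D_2\varphi,\hat y)=\frac d{dt}(\varphi,\hat p).$$

The two scalar products agree at $T$, hence at $s$. Thus $(\psi(s),h)=(\varphi(s),P(s)h)$ for all $s,h$. So $\psi=P\varphi$, which proves (4.3).

Now take $\varphi=y$, which lies in $\mathcal D$. Subtracting (4.3) from the second line of (4.1) gives (4.4) for $r=p-Py$.

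*3) Uniqueness.* Let $\tilde P$ be another solution and $\Delta=\tilde P-P$. Given $g\in L^2(0,T;H)$, let $\varphi\in\mathcal D$ solve $\varphi'+A\varphi+D_1P\varphi=g$, $\varphi(0)=0$. By subtraction, $\psi=\Delta\varphi$ satisfies

$$-\psi'+A^*\psi+\tilde PD_1\psi=-\Delta g,\qquad\psi(T)=0.$$

For $0<s<T$, the value $\psi(s)$ is therefore unchanged when $g$ is replaced by zero on $]0,s[$. After this replacement $\varphi$ vanishes on $[0,s]$, and so does the continuous function $\psi$. Hence $\psi(s)=0$ for every $s$ and $g$, and so $\Delta g=0$. Taking constant $g$ in a countable dense subset of $H$ gives $\Delta=0$ a.e. ∎

**REMARK 4.1.** Theorem 10.1 of [12] also assumes that $D_1(t)\ge0$ and that $V\subset H$ is compact. Neither assumption was used here.

That theorem states (4.3) only for those $\varphi\in\mathcal D$ with $A\varphi\in L^2(0,T;H)$. We prove the equation on all of $\mathcal D$, and our uniqueness refers to this larger class. If the smaller class is dense in $\mathcal D$ for the norm $|\varphi(0)|+\|\varphi'+A\varphi\|_{L^2(0,T;H)}$, the two formulations are equivalent by (L1). Otherwise we do not claim uniqueness for the smaller class. This reservation does not affect §§ 1–3.
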